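# The Price of Additive Volume in Generative Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal prediction covers a response by a union of balls centered at generated samples. The ORCA method of Zheng and Zhu ranks the samples by density and chooses one radius per rank, minimizing the sum of the ball volumes in place of the volume of their union. We ask how much this substitution costs, and give sharp answers as the number of samples grows. Without covariates, the worst-case volume ratio between the ORCA set and the highest-density region (HDR) is $(1+o(1))\log T$, where the response space is $T$ times as large as the HDR. Forbidding large balls, which can only worsen the objective, lowers the worst-case ratio to exactly $2$, in every dimension and at every coverage level. With covariates the sharp constant is $1+\Lambda$, where $\Lambda$ measures heteroscedasticity. This guarantee allows nearest-neighbor ranking, a misspecified generator and a greedy solver. In dimension at least two, under exact density ranking, we also identify the limit of the capped method and show that ORCA can recover a smooth HDR only if it is a finite disjoint union of balls.

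## 1 Introduction

Conformal prediction [1] turns any predictive model into prediction sets with guaranteed coverage. For a conditional generator, probabilistic conformal prediction (PCP) [2] does this by placing equal balls around $K$ generated samples. Zheng and Zhu [3] improve on PCP with Optimized Ranking and Coverage Allocation (ORCA), which ranks the samples by local density and optimizes a separate radius for each rank.

The volume of a union is hard to optimize, so ORCA minimizes the sum of the volumes. Overlaps are then charged several times, and the optimizer has a reason to leave holes in dense regions and buy coverage in sparse ones. Zheng and Zhu suggest that a union objective might help in practice. However, their Theorem 3.5 states that ORCA converges to the HDR, which would make the substitution asymptotically free. We ask: *how large can the union be when it is the sum that has been minimized?*

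A bound on the optimal sum does not settle this. With small balls, the optimal sum can exceed the HDR volume by any factor, and yet we find that the union stays within a factor of two. Our contributions are:

1. *The price without a cap.* The worst-case ratio of ORCA is logarithmic in the size of the response space. Without covariates the leading constant is one (Theorem 3.1).

2. *A sharp constant with a cap.* Once large radii are removed from the program, the worst-case ratio is $1+\Lambda$, which equals $2$ without heteroscedasticity. The polynomial-time greedy solver has the same guarantee (Theorem 3.2).

3. *The limiting set.* For $d\ge2$ and no covariates, the capped set contains $y$ with limiting probability $(1-\theta/p(y))_+$ (Theorem 3.3). With or without a cap, convergence to a smooth HDR forces it to be a union of balls (Theorem 3.4). Theorem 3.5 of [3] therefore does not hold as stated. The finite-sample validity of ORCA is unaffected.

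**Related Work.** Conformal sets based on an explicit density estimate can approach the HDR [4, 5], and Ohn [6] gives a minimax theory for them. Less is known for unions of balls around generated samples. Wang et al. [2] propose discarding low-density samples. Dheur et al. [7] observe that radii shared across inputs bound the set volume and so obstruct conditional coverage. Yang et al. [8] show that PCP is asymptotically suboptimal for Gaussian responses. Zheng and Zhu [9] optimize the number of samples per input and bound the gain over a fixed number. Gao et al. [10] learn confidence sets that compete with unions of $k$ balls, with the centers chosen by the learner. The greedy guarantee in [3, Appendix D] concerns only the sum of volumes. To our knowledge, no approximation ratio was known for the union that ORCA outputs.

We use two classical ideas. Small random balls miss a point with probability exponential in their total intensity [11]. The best allocation of effort under such an exponential law is Koopman's solution of the optimal search problem [12]. The formula in Theorem 3.3 is Koopman's. Our part is to show that no pattern of small rank-dependent radii improves on it.

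## 2 Preliminaries

*Model.* Let $\mathcal Y\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $|\cdot|$ denote Lebesgue measure. Given $X=x$, the response has density $p_x$ and the generator has density $q_x$. Both are measurable in $(x,y)$, continuous on $\mathcal Y$, and valued in a fixed interval $[c_-,c_+]\subset(0,\infty)$. Every level set $\{q_x=t\}$ is null, and the data are i.i.d. Put
$$U_x(y)=\int_{\{q_x\ge q_x(y)\}}q_x(z)\,dz,\qquad U=U_X(Y).$$
Then $U_x$ is continuous and is uniformly distributed under $q_x$. Moreover $q_x=h_x\circ U_x$ for a continuous, strictly decreasing *profile* $h_x$ on $[0,1]$.

*Benchmark.* Fix $\alpha\in(0,1)$, define $u^*$ by $\Pr(U\le u^*)=1-\alpha$, and set
$$H(x)=\{U_x\le u^*\},\qquad V^*=\mathbb E|H(X)|,\qquad T=\frac{|\mathcal Y|}{V^*},\qquad \Lambda=\sup_{x,x',u}\frac{h_x(u)}{h_{x'}(u)}.$$
When $q=p$, the set $H(x)$ is the conditional HDR. In general it is the population HPD-split set [5], which one would build if the generator's density were known. We write $H$ for $H(X)$. We have $\Lambda=1$ when the $q_x$ are rearrangements of one another, and in particular without covariates.

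*Rankings.* Given $X$, draw $K$ samples from $q_X$ and rank them as $Z_1,\dots,Z_K$, independently of $Y$. A ranking is *consistent* if, for every $\rho_K\to0$,
$$\max\{|r/K-U|:\ \|Z_r-Y\|\le\rho_K\}\to0\quad\text{in probability},$$
where an empty maximum is zero. The *density ranking* sorts by decreasing $q_X$.

**Proposition 2.1 (Consistent Rankings).** *The density ranking is consistent. So is the average $m$-nearest-neighbor ranking of [3] when $m/\log K\to\infty$ and $m/K\to0$, which includes the default $m=\lceil\sqrt K\rceil$.*

The proof is in Appendix A. The *ideal setting* means $q=p$ together with the density ranking, as in the convergence argument of [3].

*ORCA.* Let $B(z;t)$ be the closed ball with center $z$ and *volume* $t$. For an allocation $v\in[0,\infty)^K$, define
$$\mathcal C_v=\mathcal Y\cap\bigcup_{r=1}^K B(Z_r;v_r),\qquad F(v)=\Pr(Y\in\mathcal C_v),\qquad \mathrm{Eff}(v)=\mathbb E|\mathcal C_v|.$$
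Let $\hat F(v)$ be the coverage on $n_1$ exploration points. The mixed-integer program of [3] computes
$$\hat v\in\arg\min\{\|v\|_1:\ \hat F(v)\ge1-\alpha\}.\tag{1}$$
Split-conformal calibration on $n_2$ further points then multiplies all radii by a common factor. Call the resulting set $\hat{\mathcal C}$, and write $\mathrm{Eff}=\mathbb E|\hat{\mathcal C}|$.

The greedy solver of [3] starts from $v=0$. It repeatedly makes the single-coordinate increase with the largest gain in $\hat F$ per unit of added volume. Once the constraint holds, it lowers coordinates for as long as feasibility permits.

The symbols $\mathbb E$ and $\Pr$ refer to the test point and its generated samples, with both data splits held fixed. All limits keep the model fixed and take
$$K\to\infty,\qquad n_1/K\to\infty,\qquad n_2\to\infty.$$

## 3 Main Results

We first bound the price of the unmodified program, then show how a cap changes it, and finally describe the sets themselves. Proofs are in Appendix B.

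### 3.1 Unrestricted Radii

**Theorem 3.1 (Logarithmic Price).**

*(i) For every consistent ranking, ORCA satisfies*
$$\mathrm{Eff}\le\Lambda\Big(1+\log_+\frac{(1-\alpha)T}{\alpha}\Big)V^*+o_P(1).$$

*(ii) For every $d\ge1$, $\alpha\in(0,1)$ and $\varepsilon>0$, there are covariate-free models in the ideal setting, with $T$ arbitrarily large, in which $\mathrm{Eff}\ge(1-\varepsilon)V^*\log T$ with probability tending to one.*

In the bad models, $H$ consists of small separated clusters. Covering them reliably with small balls takes about $\log T$ layers. The program prefers a large ball that spans the empty space between them.

### 3.2 Capped Radii

Fix any sequence $s_K\to0$ with $Ks_K\to\infty$, such as $s_K=K^{-1/2}$. An allocation is *capped* if $v_r\le s_K$ for all $r$. *Capped ORCA* restricts (1), or the greedy solver, to capped allocations. It simply deletes the larger candidate thresholds and leaves calibration unchanged. If the restricted problem is infeasible, it returns $\mathcal Y$.

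**Theorem 3.2 (Sharp Constant Price).**

*(i) For every consistent ranking, and with either the exact or the greedy solver, capped ORCA satisfies*
$$\mathrm{Eff}\le(1+\Lambda)V^*+o_P(1).$$

*(ii) For every $d\ge1$, $\alpha\in(0,1)$, $\Lambda_0\ge1$ and $\varepsilon>0$, there is a model in the ideal setting with $\Lambda\le\Lambda_0$ in which the exact capped solver has $\mathrm{Eff}\ge(1+\Lambda_0-\varepsilon)V^*$ with probability tending to one.*

Part (i) rests on an exchange. The mass missed inside $H$ equals the mass covered outside $H$. So we may delete a small fraction $\delta$ of the outer balls if we add a random layer of intensity $\delta$ over $H$. That layer costs at most $\delta\Lambda V^*$. At an optimum, the outer balls therefore have total volume at most $\Lambda V^*$. The inner balls may have a huge total volume, but their union essentially lies in $H$.

The loss comes from the objective, because the capped allocation $v_r=s_K\mathbb 1\{r\le u^*K\}$, a form of the trimming in [2], satisfies $\mathbb E|\mathcal C_v\triangle H|\to0$. Indeed, $B(Y;s_K)$ contains a sample with probability tending to one, and all samples in it have $r/K=U+o_P(1)$.

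### 3.3 Asymptotics and the Limiting Set

In the ideal setting, define
$$\phi(u,a)=\mathbb E\big[h_X(u)e^{-ah_X(u)}\big],\qquad a_\theta(u)=\min\{a\ge0:\phi(u,a)\le\theta\}.$$
The function $M(\theta)=\int_0^1\mathbb E\,e^{-a_\theta(u)h_X(u)}du$ increases continuously from $0$ to $1$, and strictly until it reaches $1$. Let $\theta$ solve $M(\theta)=\alpha$. Put $a^*=a_\theta$ and $\lambda^*(x,y)=a^*(U_x(y))\,p_x(y)$.

**Theorem 3.3 (Limit of Capped ORCA).** *Consider the ideal setting with $d\ge2$. Suppose that each $p_x$ is $C^1$ with nonzero gradient in a neighborhood of almost every point. Then the exact capped solver satisfies*
$$\mathbb E\int_{\mathcal Y}\Big|\Pr(y\in\hat{\mathcal C}\mid X)-\big(1-e^{-\lambda^*(X,y)}\big)\Big|\,dy\ \xrightarrow{P}\ 0.$$
*Without covariates, the limiting inclusion probability is $(1-\theta/p(y))_+$, where $\int_{\mathcal Y}\min(p,\theta)=\alpha$.*

The argument in [3] takes the mass gained per unit of added volume at $y$ to be $p(y)$. Because of overlap, it is $p(y)$ times the probability that $y$ is still uncovered. The optimizer equalizes this product, so even the mode is missed with positive probability. Large balls remove the holes only in special geometries.

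**Theorem 3.4 (When the HDR Is Recovered).** *Consider the ideal setting with $d\ge2$, no covariates and the exact solver. Suppose that $H=\{p\ge\tau\}$ lies in the interior of $\mathcal Y$, and that $p$ is $C^1$ with nonzero gradient near $\{p=\tau\}$.*

*(i) Unless $H$ is a finite union of disjoint closed balls, there is $c>0$ such that $\mathbb E|\hat{\mathcal C}\triangle H|\ge c$ with probability tending to one, with or without a cap.*

*(ii) If $H$ is a ball centered at the unique maximizer of $p$, then uncapped ORCA satisfies $\mathbb E|\hat{\mathcal C}\triangle H|\xrightarrow{P}0$.*

**Remark 3.5 (Other Rankings).** Results for the density ranking transfer to nearest-neighbor ranking against a sufficiently large reference sample [3, Appendix A]. For fixed $K,n_1,n_2$, the two rankings agree with probability tending to one as $m$ and the reference size grow, with $m$ of smaller order.

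With covariates, convergence to the HDR can fail for every consistent ranking, by the obstruction noted in [7]. Let $X\in\{0,1\}$ with $\Pr(X=1)=\alpha/4$, let $q=p$, and let $p_0\ge1/2$ on a set of $p_0$-probability $1-\alpha/4$. Lemmas B.1 and B.2 with $a\equiv2\log(4/\alpha)$ bound the expected volume at $X=1$ by $2\log(4/\alpha)+o_P(1)$. But $|H(1)|$ can be arbitrarily large.

## 4 Examples

Both examples are in the ideal setting, without covariates. For comparison, $K$ balls of equal volume $a/K$ miss an interior point $y$ with limiting probability $e^{-ap(y)}$. So PCP has limiting volume $\int(1-e^{-ap})$, where $\int pe^{-ap}=\alpha$.

**Gaussian responses.** Take a Gaussian in dimension $d\ge2$, truncated to a large ellipsoid bounded by a density contour. By Theorem 3.4, ORCA recovers the HDR if and only if the covariance is a multiple of the identity.

Now let $d=2$ and let the ellipse grow. The ratio $\mathrm{Eff}/V^*$ for capped ORCA tends to
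$$\frac{b-1+e^{-b}}{\log(1/\alpha)},\qquad\text{where } b>0 \text{ solves }(1+b)e^{-b}=\alpha.$$
At $\alpha=0.1$ this is about $1.26$, against about $1.25$ for PCP. Optimizing the sum can thus slightly enlarge the union.

**A dense core in a sparse background.** Let the density equal $1$ on a set of mass $1-\alpha$ and $k$ elsewhere, and let $k\to0$. (Appendix B.5 smooths this density to meet our assumptions.) The ratio for capped ORCA tends to $2$ when $d\ge2$.

For PCP, the constraint reads $(1-\alpha)e^{-a}=\alpha(1-e^{-ak})$. It forces $a\to\infty$ and $ak\to0$, so the covered background volume is $\alpha(1-e^{-ak})/k\sim\alpha a\to\infty$. Of PCP, ORCA and capped ORCA, only the last has a bounded worst-case ratio.

## 5 Discussion and Future Work

The additive objective has a nonvanishing cost, and a cap on the radii reduces its worst case from a logarithm to a sharp constant. These results are asymptotic and do not conflict with the gains reported in [3] for small $K$.

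Three questions remain. First, our upper bounds cover nearest-neighbor ranking within the $K$ samples, but we have not proved the matching lower bounds or Theorems 3.3 and 3.4 for that ranking. Second, we have not shown that the factor $\Lambda$ in Theorem 3.1 is sharp. Third, when $n_1$ is comparable to $K$, the program can overfit and may have a different limit.

## Appendix A. Consistency of the Rankings

We prove Proposition 2.1 by the standard nearest-neighbor argument (compare [13]). Fix $x$ and drop it from the notation. Take a compact set $S$ in the interior of $\mathcal Y$ and a small $\delta>0$.

Let $z\in S$ be a sample and let $\delta m\le j\le m$. The balls about $z$ of volumes $(1\pm\delta)j/(Kq(z))$ contain binomial numbers of other samples, with means $(1\pm\delta+o(1))j$. Since $m/\log K\to\infty$, Chernoff and union bounds place the $j$th neighbor distance between their radii, for all such $z$ and $j$, with probability tending to one. Each earlier distance is at most the $\lceil\delta m\rceil$th.

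As $\delta$ is arbitrary, the average distance is $b_Kq(z)^{-1/d}(1+o_P(1))$, uniformly over samples in $S$, with $b_K$ deterministic. Both rankings therefore sort by values that are uniformly within $o_P(1)$ of $q$ on $S$. The distribution function of $q(Z)$, for $Z\sim q$, is continuous, so the Glivenko–Cantelli theorem gives
$$\max_{Z_r\in S}|r/K-U_x(Z_r)|\le\int_{\mathcal Y\setminus S}q+o_P(1).$$
Let $S$ exhaust the interior, which contains $Y$ almost surely. Continuity of $U_x$ and integration over $x$ finish the proof. ∎

## Appendix B. Proof

### B.1 Three Lemmas

Allocations are indexed by $K$, which we suppress, and $v\vee\xi$ denotes the coordinatewise maximum. Let $g=\inf_xh_x$. This function is monotone and satisfies $c_-\le g\le h_x\le\Lambda g$. Since $|H(x)|=\int_0^{u^*}du/h_x(u)$,
$$\frac{q_X(Y)}{g(U)}\ge1,\qquad\int_0^{u^*}\frac{du}{g}\le\Lambda V^*,\qquad\int_{u^*}^1\frac{du}{g}\le\Lambda(T-1)V^*.\tag{2}$$
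Also, if $v\le v'$ coordinatewise, then
$$\mathbb E|\mathcal C_{v'}\setminus\mathcal C_v|\le\big(F(v')-F(v)\big)/c_-.\tag{3}$$

**Lemma B.1 (Adding a Random Layer).** *Let the ranking be consistent, and let $a:[0,1]\to[0,\infty)$ be bounded and continuous almost everywhere. For every sequence $v$ there is a capped sequence $\xi$ with*
$$\|\xi\|_1\le\int_0^1a+o(1),\qquad 1-F(v\vee\xi)\le\mathbb E\big[\mathbb 1\{Y\notin\mathcal C_v\}e^{-a(U)q_X(Y)}\big]+o(1).$$

*Proof.* Independently for each $r$, set $\xi_r=s_K$ with probability $a(r/K)/(Ks_K)$, and $\xi_r=0$ otherwise. Then $\|\xi\|_1$ has mean $\int a+o(1)$ and variance $O(s_K)$.

Given $X$, $Y$ and the samples, the probability that the new balls miss $Y$ is at most
$$\exp\Big(-\frac1{Ks_K}\sum_{r:\,Z_r\in B(Y;s_K)}a(r/K)\Big).$$
Given $(X,Y)$, the number of terms is binomial with mean $(1+o(1))Ks_Kq_X(Y)\to\infty$. Since $U$ has a density, $a$ is almost surely continuous at $U$. By consistency, the displayed bound converges in probability to $e^{-a(U)q_X(Y)}$.

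The second inequality therefore holds on average over $\xi$. It still holds on average after conditioning on an event $\{\|\xi\|_1\le\int a+o(1)\}$ whose probability tends to one. So some realization satisfies both inequalities. ∎

Call a deterministic sequence $v$ *near-optimal* if $F(v)\to1-\alpha$ and
$$\|v\|_1\le\|v'\|_1+o(1)\quad\text{whenever}\quad F(v')\ge1-\alpha-o(1).$$
In the capped case, both $v$ and $v'$ are required to be capped.

**Lemma B.2 (From Data to Population).** *Let the ranking be consistent. Every subsequence has a further subsequence along which, almost surely and for either solver,*
$$\sup_v|\hat F(v)-F(v)|\to0,\qquad F(\hat v)\to1-\alpha,\qquad\mathbb E|\hat{\mathcal C}\triangle\mathcal C_{\hat v}|\to0.$$
*For the exact solver, $\hat v$ is also near-optimal.*

*Proof.* A point is missed exactly when its vector of $K$ ranked distances lies in an upper orthant. These orthants have VC dimension $K$. The expected uniform deviation over such a class is $O(\sqrt{K/n_1})$ [14, Theorem 8.3.23], which gives the first limit. Lemma B.1 with a large constant $a$ then shows that the capped problem is eventually feasible.

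Distances at a given rank almost surely have no ties, so lowering a positive threshold by one level uncovers at most one point. Both solvers therefore cover exactly $\lceil n_1(1-\alpha)\rceil$ exploration points. This gives the second limit.

Given $\hat v$, the calibration scores are i.i.d. and continuous. The coverage of $\hat{\mathcal C}$ is thus distributed as the $\lceil(n_2+1)(1-\alpha)\rceil$th of $n_2$ uniform order statistics, and tends to $1-\alpha$ in probability. The sets $\hat{\mathcal C}$ and $\mathcal C_{\hat v}$ are nested, so (3) gives the third limit.

Finally, suppose $F(v')\ge1-\alpha-o(1)$. Lemma B.1 with $a\equiv\delta$ gives $1-F(v'\vee\xi)\le\alpha e^{-\delta c_-}+o(1)$. Hence $v'\vee\xi$ is eventually feasible in (1), and $\|\hat v\|_1\le\|v'\|_1+\delta+o(1)$ for every $\delta>0$. ∎

All arguments below apply along any subsequence. For the exact solver, it therefore suffices to study near-optimal sequences.

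In the ideal setting, let $\nu_{x,u}$ be the law of $Z\sim p_x$ given $U_x(Z)=u$. Let $\mathcal G$ be generated by $X$ and the levels $U_{(r)}=U_X(Z_r)$. Define
$$\pi_r(y)=\nu_{X,U_{(r)}}\big(B(y;v_r)\big),\qquad\lambda=\sum_r\pi_r,\qquad\bar\pi=\max_r\pi_r.$$

**Lemma B.3 (Holes in the Ideal Setting).** *The levels $U_{(r)}$ are independent of $X$. Given $\mathcal G$, the centers are independent, $\int\lambda\le\|v\|_1$, and*
$$e^{-\lambda(y)}-2\bar\pi(y)\le\Pr(y\notin\mathcal C_v\mid\mathcal G)=\prod_r(1-\pi_r(y))\le e^{-\lambda(y)}.\tag{4}$$
*Suppose also that $d\ge2$ and that $p_x$ is $C^1$ with nonzero gradient near an interior point $y_0$. Then there are $C,\rho_0>0$ such that, for almost every $u$, each ball of radius $\rho\le\rho_0$ centered within $\rho_0$ of $y_0$ has $\nu_{x,u}$-mass at most $C\rho^{d-1}$.*

*Proof.* Generate each sample by drawing a uniform level $u$ and then a point from $\nu_{X,u}$. The ranking uses only the levels, which proves both independence claims. Fubini's theorem gives $\int\pi_r\le v_r$.

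For (4), use $e^{-t/(1-t)}\le1-t\le e^{-t}$. If $\bar\pi\le1/2$, the product is at least
$$e^{-\lambda(1+2\bar\pi)}\ge e^{-\lambda}-2\bar\pi\lambda e^{-\lambda}\ge e^{-\lambda}-2\bar\pi.$$
If $\bar\pi>1/2$, the lower bound is trivial.

For the last claim, assume $\partial_1p_x(y_0)\ne0$. The map $z\mapsto(p_x(z),z_2,\dots,z_d)$ sends a small neighborhood $O$ of $y_0$ diffeomorphically onto a box. Given $Z\in O$, the image of $Z$ has a density bounded above and away from zero. So, given also $p_x(Z)$, the vector $(Z^{(2)},\dots,Z^{(d)})$ of the remaining coordinates has a uniformly bounded density. A ball of radius $\rho$ inside $O$ projects onto a set of measure $O(\rho^{d-1})$. Removing the conditioning on $Z\in O$ can only lower its probability. ∎

### B.2 Proof of Theorem 3.1

**Step 1: Upper bound.** Put $\ell_1=\log_+\frac{(1-\alpha)T}{\alpha}$ and $\ell_2=\log\frac T{T-1}$. Apply Lemma B.1 to the zero allocation, with $a=\ell_1/g$ on $[0,u^*]$ and $a=\ell_2/g$ elsewhere. By (2), the limiting miscoverage is at most
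$$(1-\alpha)e^{-\ell_1}+\alpha e^{-\ell_2}\le\alpha/T+\alpha(1-1/T)=\alpha.$$
Since $(T-1)\ell_2\le1$, every near-optimal sequence, capped or not, satisfies
$$\mathrm{Eff}(v)\le\|v\|_1\le\Lambda(1+\ell_1)V^*+o(1).\tag{5}$$

**Step 2: A model for the lower bound.** Let $\omega$ be the volume of the unit ball. Fix an integer $N\ge1$ and $\zeta\in(0,1/4)$. Choose a set $S=-S$ of $2N$ points with norms in $[1-\zeta,1]$. Choose $\sigma\in(0,\zeta)$ so that the points of $S\cup\{0\}$ are more than $4\sigma$ apart.

For a small $\eta<\sigma$, let $H$ be the union of the closed balls of radius $\eta$ about $S\cup\{0\}$. Let $A$ be the union of the balls of radius $(1-\zeta)\eta$ about $S$. Put
$$W=\omega(1+3\zeta)^d,\qquad\gamma=\frac{2N}{2N-1},\qquad L=\exp\frac{(1+\zeta)\gamma W}{|A|}.$$
On the ball $\mathcal Y$ of volume $L$ about the origin, define
$$p(y)=\beta\Big[2(\eta-\|y\|)_++\sum_{z\in S}(\eta-\|y-z\|)_+\Big]+\frac\tau2\Big(1+e^{-\operatorname{dist}(y,H)}\Big).$$
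Choose $\tau$ to give $\mathcal Y\setminus H$ mass $\alpha$, and then $\beta>0$ to give total mass one. Then $H=\{p\ge\tau\}$ is the HDR. For small $\eta$ we have $\tau\le4/L$ and $p\ge c/|A|$ on $A$, where $c>0$ does not depend on $\eta$.

The unique mode is $0$, so $Z_1\to0$ in probability. A single ball of radius $1+2\zeta$ at rank one contains $H$ with probability tending to one. Thus a near-optimal $v$ eventually has $\|v\|_1\le W$, and all its radii are below $2$.

**Step 3: A large ball is necessary.** Let $\mathcal E$ be the event that some ball of radius above $1-3\zeta$ is centered within distance $2$ of $H$. This event belongs to $\mathcal G$, because $p(z)$ determines $\operatorname{dist}(z,H)$. Off $\mathcal E$, the following hold for $y\in A$.

- A ball of radius above $1-3\zeta$ has $\pi_r(y)=0$.
- Any other ball has $\pi_r(y)\le1/2$. Indeed, $p$ is even and $\|y\|\ge1-2\zeta$, so $B(y;v_r)$ is disjoint from its reflection.
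- A ball of radius at most $\sigma$ has $\pi_r(y)\le1/(2N)$. Indeed, $p$ agrees, up to translation, on the $2N$ disjoint balls of radius $2\sigma$ about $S$.

At most $J=W/(\omega\sigma^d)$ radii exceed $\sigma$. So the product in (4) is at least $2^{-J}e^{-\gamma\lambda(y)}$. Jensen's inequality on $A$ gives
$$\Pr(Y\in H\setminus\mathcal C_v)\ge\Pr(\mathcal E^c)\,c\,2^{-J}e^{-\gamma W/|A|}.$$
Since $F(v)\to\Pr(Y\in H)$, the left side equals $\Pr(Y\in\mathcal C_v\setminus H)+o(1)$. This is at most $4W/L+o(1)$. Hence, for small $\eta$,
$$\limsup_K\Pr(\mathcal E^c)\le\frac{4W2^J}{c}\,e^{-\zeta\gamma W/|A|}<\zeta.$$
On $\mathcal E$ the large ball lies inside $\mathcal Y$, so $\liminf\mathrm{Eff}(v)\ge(1-\zeta)(1-3\zeta)^d\omega$.

As $\eta\to0$, we have $T\to\infty$ and
$$V^*\log T=|H|\log\frac L{|H|}\ \to\ \frac{(1+\zeta)\gamma W}{(1-\zeta)^d}\cdot\frac{2N+1}{2N}.$$
This limit and the lower bound on $\mathrm{Eff}(v)$ both tend to $\omega$ as $\zeta\to0$ and $N\to\infty$. ∎

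### B.3 Proof of Theorem 3.2(i)

**Step 1: Inner and outer balls.** Let $v$ be capped with $F(v)\to1-\alpha$. Write $v=v^{\rm in}+v^{\rm out}$, where $v^{\rm in}$ keeps the ranks $r\le u^*K$. Consistency and the cap give
$$\Pr(Y\in\mathcal C_{v^{\rm in}}\setminus H)+\Pr(Y\in\mathcal C_{v^{\rm out}}\cap H)\to0.$$
Put $\mu=\Pr(Y\in H\setminus\mathcal C_v)$. Since $F(v)\to\Pr(Y\in H)$, we have $\Pr(Y\in\mathcal C_v\setminus H)=\mu+o(1)$. Together with $p\ge c_-$, these facts yield
$$F(v^{\rm out})=\mu+o(1),\qquad\mathrm{Eff}(v)\le V^*+\|v^{\rm out}\|_1+o(1).\tag{6}$$

Fix $\delta>0$ and put $\eta=1-e^{-\delta}$. It suffices to prove
$$\eta\|v^{\rm out}\|_1\le\delta\Lambda V^*+o(1),\tag{7}$$
because $\delta/\eta\to1$ as $\delta\to0$. For any $v'\le v$, Lemma B.1 with $a=\delta\mathbb 1_{[0,u^*]}/g$, combined with (2), gives a capped $\xi$ such that
$$\|\xi\|_1\le\delta\Lambda V^*+o(1),\qquad F(v'\vee\xi)\ge F(v')+\eta\mu-o(1).\tag{8}$$

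**Step 2: The exact solver.** Let $v$ be near-optimal. Delete each outer ball independently with probability $\eta$. A covered point can be lost only if it lies in an outer ball, and it is then lost with probability at most $\eta$. The expected loss of coverage is therefore at most $\eta F(v^{\rm out})$.

The saving in cost has mean $\eta\|v^{\rm out}\|_1$. Its variance is at most $s_K\|v\|_1$, which tends to zero by (5). As in Lemma B.1, some realization $v'$ satisfies
$$F(v')\ge F(v)-\eta\mu-o(1),\qquad\|v'\|_1\le\|v\|_1-\eta\|v^{\rm out}\|_1+o(1).$$
By (8), $F(v'\vee\xi)\ge1-\alpha-o(1)$. Near-optimality gives $\|v\|_1\le\|v'\|_1+\|\xi\|_1+o(1)$, and (7) follows.

**Step 3: The greedy solver.** Fix a realization as in Lemma B.2. Let $v$ be the allocation just before the last increase, and let $\vartheta$ be the gain-to-cost ratio of that increase. One capped ball has empirical coverage at most $c_+s_K+o(1)$, so $F(v)\to1-\alpha$. By (3), the last increase and the pruning change the set by $o(1)$ in expected volume. It remains to prove (7) for $v$.

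The greedy ratios are nonincreasing. After a step, gains in other coordinates can only fall. A further increase of the same coordinate at a better ratio would have made the combined increase preferable.

Each step on an outer coordinate raises $\hat F(v^{\rm out})$ at least as much as it raises $\hat F(v)$. Summing over these steps gives
$$\vartheta\|v^{\rm out}\|_1\le\hat F(v^{\rm out})=\mu+o(1).\tag{9}$$
At $v$, no capped single-coordinate increase has ratio above $\vartheta$. A union bound therefore gives, for every capped $\xi$,
$$F(v\vee\xi)-F(v)\le\vartheta\|\xi\|_1+o(1).\tag{10}$$
Lemma B.1 with $a\equiv1$ now shows that $\liminf\vartheta\ge\alpha(1-e^{-c_-})>0$.

Inserting (8), with $v'=v$, into (10) gives $\eta\mu\le\vartheta(\delta\Lambda V^*+o(1))+o(1)$. Combine this with (9) and divide by $\vartheta$ to obtain (7). ∎

### B.4 Proof of Theorem 3.3

Let $v$ be capped and near-optimal. The function $a^*$ is continuous, because $\phi$ is continuous and strictly decreasing in $a$. Lemma B.1 and $M(\theta)=\alpha$ give
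$$\|v\|_1\le\int_0^1a^*+o(1).$$

Put $f(x,y)=p_x(y)e^{-\lambda^*(x,y)}$. This function is bounded, bounded away from zero, and continuous in $y$. We have $\phi(u,a^*(u))\le\theta$, with equality wherever $a^*(u)>0$. Hence
$$\mathbb E\int f\lambda^*=\theta\int_0^1a^*,\qquad\mathbb Ef(X,Z_r)=\mathbb E\,\phi\big(U_{(r)},a^*(U_{(r)})\big)\le\theta.$$
The radii tend to zero uniformly. The expected modulus of continuity of $f(X,\cdot)$ at that scale tends to zero by dominated convergence. Therefore
$$\mathbb E\int f\lambda=\sum_r\mathbb E\int_{\mathcal Y\cap B(Z_r;v_r)}f\le(\theta+o(1))\|v\|_1\le\mathbb E\int f\lambda^*+o(1).$$

Let $\psi(t)=e^{-t}-1+t$. Using $\mathbb E\int f=\alpha$, then (4) and $F(v)\to1-\alpha$, we get
$$\mathbb E\int f\,\psi(\lambda-\lambda^*)=\mathbb E\int p_Xe^{-\lambda}-\alpha+\mathbb E\int f(\lambda-\lambda^*)\le2\,\mathbb E\int p_X\bar\pi+o(1).\tag{11}$$
So far we have used neither $d\ge2$ nor differentiability. Under those assumptions, Lemma B.3 gives $\bar\pi(y)\to0$ for almost every $y$. The right side of (11) then tends to zero.

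The function $\psi$ is nonnegative and is bounded away from zero outside each neighborhood of $0$. So $\lambda\to\lambda^*$ in measure, and (4) proves the limit. Without covariates, $\lambda^*=\log_+(p/\theta)$, which gives the stated formula. ∎

### B.5 Proof of Theorem 3.2(ii)

The limiting volume in Theorem 3.3 is
$$\mathcal V=\int_0^1\mathbb E\,\frac{1-e^{-a^*(u)h_X(u)}}{h_X(u)}\,du.$$
This expression is defined for any measurable profiles bounded above and away from zero. It is continuous under almost-everywhere convergence of profiles with common bounds. Indeed, $a_\theta$ and $M(\theta)$ converge for each $\theta$, and strict monotonicity of $M$ makes the root converge.

**Step 1: Two-level profiles.** Let $X\in\{0,1\}$ with $\Pr(X=1)=\eta>0$. On $[0,1-\alpha]$, set $h_0=1$ and $h_1=1/\Lambda_0$. On the rest of $[0,1]$, set $h_x=k_x$, with $k_x$ chosen so that $\int_0^1du/h_x=L$.

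Let $L\to\infty$, so that $k_x\sim\kappa:=\alpha/L$. The function $a^*$ takes an inner value $a_1$ and an outer value $a_2$. The equation $M(\theta)=\alpha$ becomes
$$\mu:=(1-\alpha)\,\mathbb Ee^{-a_1h_X(0)}=\alpha\,\mathbb E\big(1-e^{-a_2k_X}\big).$$
Thus $a_2>0$, and $\theta=\mathbb E[k_Xe^{-a_2k_X}]\to0$. This forces $a_1\to\infty$ and $\theta=\mathbb E[h_X(0)e^{-a_1h_X(0)}]$. The smaller inner height dominates both inner expectations, so $\mu/\theta\to(1-\alpha)\Lambda_0$.

In particular $\mu\to0$, whence $a_2\kappa\to0$ and $\theta\sim\kappa$. The outer contribution to $\mathcal V$ is asymptotic to $\mu/\kappa$, which tends to $(1-\alpha)\Lambda_0$. The inner contribution tends to $V^*=(1-\alpha)(1-\eta+\eta\Lambda_0)$. Hence
$$\frac{\mathcal V}{V^*}\to1+\frac{\Lambda_0}{1-\eta+\eta\Lambda_0}.$$
Fix a small $\eta$ and then a large $L$. These profiles have $\Lambda\le\Lambda_0$.

**Step 2: Realization by densities.** Smooth the jump in each $1/h_x$ with the same narrow symmetric kernel, and add $\delta u$ to both functions for a small $\delta>0$. They are now smooth with positive derivative. Their integrals are still equal, their ratios are still at most $\Lambda_0$, and $\mathcal V/V^*$ has changed arbitrarily little.

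For $d\ge2$, set $p_x(y)=h_x(u)$, where $u$ solves $\omega\|y\|^d=\int_0^udt/h_x(t)$. These radial densities live on a common ball and satisfy the assumptions of Theorem 3.3. So $\mathrm{Eff}\to\mathcal V$ in probability.

For $d=1$, set $p_x(y)=h_x(u)$, where $Ny=\int_0^udt/h_x(t)$, and extend by reflection to $N$ adjacent intervals. Then $\nu_{x,u}$ is uniform on $N$ points, so $\limsup\bar\pi(y)\le1/N$ for almost every $y$. The right side of (11) is at most $2/N+o(1)$. Neither $|\mathcal Y|$ nor the lower bound on $f$ depends on $N$. By (4) and (11), $\limsup_K|\mathrm{Eff}(v)-\mathcal V|$ tends to zero as $N\to\infty$, uniformly over near-optimal sequences. ∎

### B.6 Proof of Theorem 3.4

By (5), near-optimal sequences eventually satisfy $\|v\|_1\le W$ for a fixed $W$. For (i), it suffices to show the following: if $\|v\|_1\le W$ and $\mathbb E|\mathcal C_v\triangle H|\to0$ along some subsequence, then $H$ is a finite union of disjoint closed balls.

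**Step 1: Small balls cannot fill a collar.** The boundary $\Gamma=\{p=\tau\}$ of $H$ is a compact $C^1$ hypersurface. Lemma B.3 and compactness give an open set $G\supset\Gamma$ and $\rho>0$ such that $\pi_r\le1/2$ on $G$ for every ball of radius at most $\rho$. Call the other balls *large*. Their number and radii are bounded.

Let $D$ be the part of $G\cap H$ left uncovered by the large balls. Condition on $\mathcal G$ and on the large centers. By independence and Jensen's inequality, the conditional expectation of $|H\setminus\mathcal C_v|$ is at least
$$\int_De^{-2\lambda}\ge|D|\,e^{-2W/|D|}.$$
Hence $|D|\to0$ in probability. The volume that the large balls cover in $\mathcal Y\setminus H$ also tends to zero in probability.

Choose realizations along which both quantities vanish, and pass to a subsequence along which the large balls converge. We obtain finitely many closed balls $B_j$, of positive radius and centered in $\mathcal Y$. They cover $G\cap H$ up to a null set, and each satisfies $|(B_j\cap\mathcal Y)\setminus H|=0$.

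Since $H$ is closed and $B_j\cap\mathcal Y$ is a convex body, $B_j\cap\mathcal Y\subset H$. As $H$ avoids $\partial\mathcal Y$, connectedness gives $B_j\subset H$. The uncovered part of $G\cap\{p>\tau\}$ is open and null, hence empty. Taking closures shows that the $B_j$ cover $\Gamma$.

**Step 2: Rigidity.** Discard balls until none is contained in another. If $y\in B_j\cap\Gamma$, then $y$ minimizes $p$ over $B_j$. So $y\in\partial B_j$, and $\nabla p(y)$ points toward the center of $B_j$. Two balls through the same point of $\Gamma$ would therefore be nested.

The sets $B_j\cap\Gamma$ thus form a finite closed partition of $\Gamma$, and each is also open in $\Gamma$. A nonempty one is a compact $(d-1)$-manifold without boundary inside the sphere $\partial B_j$. That sphere is connected, so by invariance of domain the set is the whole sphere.

The gradient points inward along this sphere, so $B_j$ is a connected component of $H$. Every component of $H$ meets $\Gamma$ and is therefore one of these balls. This proves (i).

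**Step 3: A ball about the mode.** Under the assumption of (ii), $Z_1$ converges in probability to the center of $H$. A single ball of volume $|H|+o(1)$ then contains $H$ with probability tending to one. So near-optimal sequences have $\mathrm{Eff}(v)\le|H|+o(1)$, and
$$\mathbb E\int_{\mathcal C_v\triangle H}|p-\tau|=\big(1-\alpha-F(v)\big)+\tau\big(\mathrm{Eff}(v)-|H|\big)\le o(1).$$
Since $|\{p=\tau\}|=0$, it follows that $\mathbb E|\mathcal C_v\triangle H|\to0$. ∎
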